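# Dimension-free variance rates for simulating lattice Markov chains that forget local perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the joint simulation of $N$ exact copies of a Markov chain whose $d$ components lie on a $D$-dimensional periodic lattice and interact with their neighbors. The interaction may be strong. We assume that a local perturbation is forgotten locally after $L$ steps, up to a tolerance that depends only on $D$ and on a chosen $\theta\in(0,1)$. For sums of regular local costs, we prove variance bounds that are uniform in $d$ and in the number of steps. If the components take finitely many values and the transition probabilities are known, we reach variance $O(N^{-2}\log^2N)$ with $O(N^{1+\theta})$ operations per component and step. This rate is optimal up to the logarithmic factor. It holds, for every $\theta$, for the checkerboard Gibbs sampler of the Ising model at every temperature above the critical one. With black-box transitions, we reach variance $O(N^{-1-\alpha})$ with $O(N^{1+\theta\alpha})$ operations. Here $\alpha$ has order $L^{-D}$ for finitely many values, and loses a factor $\log L$ for real components with Hölder transition laws. For $D\ge2$, no scheme that ignores the future transitions can improve the order $L^{-D}$ in the worst case.

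## 1 Introduction

Spin systems, arrays of queues and spatially discretized stochastic equations are Markov chains with very many components, each of which reacts to a few others. Their expected costs are usually estimated by averaging $N$ independent runs. The variance of this Monte Carlo (MC) estimator has order $N^{-1}$, whatever the number of components.

We place the components on the torus $\Lambda:=(\mathbb Z/M\mathbb Z)^D$, equipped with the maximum distance, so the chain has dimension $d=M^D$. Each component takes values in $E$, a real interval or a finite set of reals. The initial state is fixed, and

$$X_{n,i}=\varphi_{n,i}(X_{n-1},U_{n,i}),\qquad n\ge1,\ i\in\Lambda. \tag{1}$$

The $U_{n,i}$ are independent and uniform on $I:=(0,1)$. The measurable function $\varphi_{n,i}$ involves only the components at distance at most 1 from $i$. We regard $D$ as fixed and $d$ as arbitrary, possibly much larger than $N$.

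The Array-RQMC method [13] advances the $N$ runs together: it sorts their states and assigns them evenly spread random numbers. A stratified version has variance $O(N^{-3/2})$ for a class of scalar chains [13]. In higher dimension, under regularity conditions, Hilbert sorting gives $o(N^{-1})$ [9], and $O(N^{-1-4/(d(d+4))})$ for special point sets [14].

Our starting point is the work of El Haddad, Lécot and L'Ecuyer [8]. For components that do not interact, they prove that simple stratified sampling (SSS) with a lexicographic sort has variance $O(N^{-1-1/(2d)})$. They observe that the sample size must be exponential in $d$ and that the gain fades as $d$ grows. Du, Dick, Pan and Zhu [7] recently obtained the exponent $4/3$ in every dimension, for product targets, additive costs and a fixed horizon.

We ask which rates are possible when $d$ is unbounded and the components interact. Our main assumption is that a perturbation confined to a cube of side $3L$ can be erased in $L$ steps, with probability at least $1-\varepsilon$, by modifying only nearby random numbers. The tolerance $\varepsilon$ depends on $D$ and on a parameter $\theta\in(0,1)$. The time $L$ is arbitrary, so the interaction need not be weak. For transitions generated by inversion and sums of regular local costs, we prove the following. Operation counts are per component and step, for all copies together.

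1. **Known transition probabilities (Theorem 1).** For finite $E$, variance $O(N^{-2}\log^2N)$ is attained with $O(N^{1+\theta})$ operations. The exponent 2 cannot be improved.
2. **Black-box transitions (Theorem 2).** Variance $O(N^{-1-\alpha})$ is attained with $O(N^{1+\theta\alpha})$ operations, so MC is beaten at equal work. For finite $E$ we have $\alpha=c_0/L^D$. For real components whose transition laws are Hölder in total variation, $\alpha=c_0/(L^D\log 2L)$. For finite $E$ and $D=1$, variance $O(N^{-2+\theta})$ is attained with $O(N^{1+\theta})$ operations.
3. **A matching obstruction (Theorem 3).** For $D\ge2$ and binary components, a scheme that ignores the future transitions has worst-case exponent at most $1+c_1/L^D$.

The constants in the upper bounds depend neither on $d$ nor on the number of steps. For black-box schemes and $D\ge2$, the volume $L^D$ thus takes the place that $d$ has in [8]. Knowledge of the transitions removes it from the exponent. The upper bounds apply to the zero-field Ising model throughout its high-temperature phase.

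Several ingredients are borrowed.

- Sorting is replaced by the self-balancing walk of Alweiss, Liu and Sawhney [2], analyzed with the augmentation of Harshaw et al. [10]. Bansal and Jiang [4] use balancing over overlapping dyadic boxes for numerical integration.
- Finite-size conditions, and expansions on large blocks, come from statistical mechanics [16, 18]. Our mixed differences are those of sparse grids [5]. Connected clusters are also used to approximate propagated observables in [12].
- The slicing in Lemma 5 is the shifting device of [11].

There are related speed-ups over MC in approximate counting. Under strong spatial mixing, Anand et al. [3] obtain a polynomial gain on $\mathbb Z^2$ and a subpolynomial gain on higher-dimensional lattices. Chen et al. [6] compute the mean of $N$ perfect samples of a spin in sublinear time when the sampler's running time has a geometric tail. These methods estimate marginals and partition functions, and do not produce $N$ trajectories.

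Sect. 2 describes the schemes, and Sect. 3 contains the assumptions and the bounds. In Sect. 4 we check the assumptions for a reaction–diffusion system and for the Ising model. Sect. 5 discusses the limits of the results.

## 2 Markov Chain Simulation

Let $N\ge2$ and $L\ge1$ be integers, and suppose $M\ge3L$. We cut $\mathbb Z/M\mathbb Z$ into $m:=\lfloor M/L\rfloor$ arcs with lengths in $[L,2L)$. Products of arcs are called *blocks*. They form a torus $(\mathbb Z/m\mathbb Z)^D$, again with the maximum distance. For a set $A$ of blocks, $A^{+r}$ is the set of blocks at distance at most $r$ from $A$, and $b^{+r}:=\{b\}^{+r}$. We identify a set of blocks with its sites. Any site within distance $L$ of $A$ belongs to $A^{+1}$.

We fix $q\ge2$ and nested partitions $\mathcal P_0=\{E\},\mathcal P_1,\dots$ of $E$ into intervals, with $|\mathcal P_l|\le q^l$. Each cell has a representative point, and $e_0$ is the representative of $E$. We write $x\equiv_l x'$ if $x_i$ and $x'_i$ share a cell of $\mathcal P_l$ for every $i$. For finite $E$, we take $q=|E|$ and the partition into singletons for all $l\ge1$.

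A *local cost* at block $b$ is a measurable function $c$ of the components in $b^{+1}$. Its norm $\|c\|$ is the least number such that

$$|c|\le\|c\|,\qquad |c(x)-c(x')|\le2^{1-l}\|c\|\quad\text{whenever }x\equiv_l x'.$$

For finite $E$ this is the supremum norm. We consider finite sums of local costs,

$$F:=\sum_{n\ge1}\sum_b c_{n,b}(X_n),\qquad \|F\|^2:=\sum_{n,b}\|c_{n,b}\|^2. \tag{2}$$

This includes single local costs as well as averages over space and time. The estimator $\widehat F$ is the mean of $F$ over the $N$ copies.

### 2.1 Balanced Digits

Within a step, the sites are updated in a fixed order, for all copies together. During step $s$, a copy has an *extended state* $z=(x,y)\in E^\Lambda\times E^\Lambda$. Here $x$ is its state at step $s-1$, and $y$ holds the new components drawn so far, with $e_0$ elsewhere. Update $(s,i)$ replaces $z$ by $z[\varphi_{s,i}(x,U)]$, where $z[e]$ means $z$ with $y_i$ set to $e$.

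A scheme is specified by an integer $\nu$ and, for each update, a *feature map* $v(z,J)$ with values in the unit ball of a Euclidean space. The argument $J$ is a dyadic subinterval of $I$. Let $Z^1,\dots,Z^N$ be the extended states, start with $J^j=I$, and put $\lambda:=4\log(2N^3)$.

**(S1)** Set $v_j:=v(Z^j,J^j)$. For $j=1,\dots,N$, draw $\xi_j\in\{-1,1\}$ with conditional mean

$$-\frac1\lambda\Big\langle\sum_{j'<j}\xi_{j'}v_{j'},\,v_j\Big\rangle. \tag{3}$$

If this number is outside $[-1,1]$, an *overflow* occurs, and $\xi_j,\dots,\xi_N$ are drawn as independent fair signs. Replace $J^j$ by its right half if $\xi_j=1$, and by its left half otherwise.

**(S2)** After $\nu$ repetitions of (S1), draw $U^j$ uniformly in $J^j$, independently for each $j$, and use it to update copy $j$.

The law of $(\xi_1,\dots,\xi_N)$ is invariant under a global change of sign. Hence each $U^j$ is uniform given all earlier updates of all copies. Every copy therefore has exactly the law of (1), and $\widehat F$ is unbiased, whatever the features.

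We count an arithmetic operation, a random number, and an evaluation of $\varphi_{n,i}$ or of a transition probability as one operation each. Locating a point in $\mathcal P_l$ takes $O(l)$ operations.

### 2.2 Overlapping Stratifications

We now define features that use only the current states. Features that use the transition probabilities are constructed in Sect. 3.3.

Let $h,k\ge1$ be integers. A *pattern* $\mu$ assigns an integer level $\mu_b\ge0$ to each block, and $|\mu|:=\sum_b\mu_b$. Two extended states are in the same *stratum* of $\mu$ if, in every block $b$, their corresponding components share a cell of $\mathcal P_{h\mu_b}$.

Call two blocks adjacent if their distance is at most 2. Let $a$ be the block containing the site $i$ being updated. Let $\mathcal L$ be the set of patterns with $|\mu|\le k$ whose support lies in a connected set that contains $a$ and has at most $k+5^D$ blocks. For $\mu\in\mathcal L$, the $\mu$-*label* of $(z,J)$ consists of:

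- the pattern $\mu$ and the stratum of $\mu$ containing $z$;
- the cells of $\mathcal P_\nu$ containing the components of $x$ within distance 1 of $i$;
- the interval $J$.

The vector $v(z,J)$ has one coordinate for each possible label. It equals $|\mathcal L|^{-1/2}$ at the $|\mathcal L|$ labels of $(z,J)$, and zero elsewhere. Thus (S1) tries to split the strata of all these partitions evenly at the same time.

## 3 Theoretical convergence

Fix $\theta\in(0,1)$ and set

$$K:=17^D,\quad \Gamma:=2^{5^D+2},\quad \gamma:=\Gamma^{-4/\theta},\quad \delta:=\frac{\gamma}{2\Gamma},\quad \varepsilon:=\Big(\frac\delta2\Big)^{2K}. \tag{4}$$

Let $p_{n,i}(x,\cdot)$ be the law of $\varphi_{n,i}(x,U)$ for uniform $U$. Total variation distance means the supremum over events. We assume the following.

**A1.** Each $\varphi_{n,i}(x,u)$ is nondecreasing in $u$.

**A2.** If $x\equiv_l x'$, then $p_{n,i}(x,\cdot)$ and $p_{n,i}(x',\cdot)$ are within $2^{-l}$ in total variation.

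**A3.** Let $n\ge0$, let $B$ be a cube of side $3L$, and let $x,x'$ agree outside $B$. The laws of

$$\Big(X_{n+L},\ \big(U_{t,i}:\ n<t\le n+L,\ \operatorname{dist}(i,B)>L\big)\Big)$$

for the chains started from $x$ and from $x'$ at step $n$ are within $\varepsilon$ in total variation.

Assumption A1 says that the components are generated by inversion. Assumption A2 is automatic for finite $E$. On a bounded interval, it holds for some $q$ if the laws are uniformly Hölder in total variation. Assumption A3 holds if the two chains can be coupled so that they share the random numbers at distance greater than $L$ from $B$ and coincide at step $n+L$ with probability at least $1-\varepsilon$. If the failure probability of such couplings tends to zero as $L\to\infty$, then every $\theta$ is allowed.

The integer $k$ will be chosen later. We take

$$h:=\big\lceil\log_2(2(3L)^D/\varepsilon)\big\rceil,\qquad \nu:=\big\lceil\log_2(|\mathcal P_{hk}|\gamma^{-2k})\big\rceil. \tag{5}$$

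In this section, $C$ denotes constants that depend only on $D,L,q,\theta$. We first bound the variance of one update, then approximate the expected future costs, and finally sum over the updates.

### 3.1 One Update

The first lemma is a form of the analysis in [2], with the augmentation of [10]. We prove the version that we need.

**Lemma 1** *For the signs drawn in (S1), any reals $t_j$ and any vector $\zeta$,*

$$\mathbb E\Big[\Big(\sum_j\xi_jt_j\Big)^2\Big]\le(\lambda+2)\Big(|\zeta|^2+\sum_j(t_j-\langle\zeta,v_j\rangle)^2\Big).$$

*Proof* Append to $v_j$ the $j$th basis vector of $\mathbb R^N$. This gives $\hat v_j$ with $|\hat v_j|^2\le2$. With $w_j:=\sum_{j'\le j}\xi_{j'}\hat v_{j'}$, the number (3) is $-\langle w_{j-1},\hat v_j\rangle/\lambda$.

For a vector $\eta$, put $\eta':=\eta-\langle\eta,\hat v_j\rangle\hat v_j/\lambda$. Then

$$\lambda|\eta'|^2+\langle\eta,\hat v_j\rangle^2\le\lambda|\eta|^2.$$

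Let $\chi_j$ indicate that no overflow occurs up to index $j$. It is determined by $\xi_1,\dots,\xi_{j-1}$. Given these signs, and when $\chi_j=1$, the variable $\langle\eta,w_j\rangle$ has mean $\langle\eta',w_{j-1}\rangle$ and lies in an interval of length $2|\langle\eta,\hat v_j\rangle|$. Induction on $j$, with Hoeffding's lemma for the second inequality, gives for all $\eta$

$$\mathbb E[\chi_j\langle\eta,w_j\rangle^2]\le\lambda|\eta|^2,\qquad \mathbb E[\chi_je^{\langle\eta,w_j\rangle}]\le e^{\lambda|\eta|^2/2}.$$

By the Chernoff bound, the first overflow occurs at a given index with probability at most $2e^{-\lambda/4}=N^{-3}$.

Now take $\eta:=(\zeta,(t_j-\langle\zeta,v_j\rangle)_j)$, so that $\langle\eta,w_N\rangle=\sum_j\xi_jt_j$. The square of this sum never exceeds $2N^2|\eta|^2$, and an overflow has probability at most $N^{-2}$. The bound follows. □

For a function $g$ on $I$, let $\partial_Jg$ be half the difference between its means on the right and left halves of $J$.

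**Lemma 2** *Fix the extended states $z^1,\dots,z^N$. Let $g_j\in L^2(I)$, and let $\tilde g_j$ be constant on dyadic intervals of length $2^{-\nu}$. Suppose that $\partial_J\tilde g_j=\langle\zeta_r,v(z^j,J)\rangle$ for all $j$ and all $J$ of length $2^{-r}$, $0\le r<\nu$. Then*

$$\operatorname{Var}\Big(\sum_jg_j(U^j)\Big)\le(\lambda+2)\Big(\sum_r|\zeta_r|^2+\sum_j\operatorname{Var}\big((g_j-\tilde g_j)(U^j)\big)\Big).$$

*Proof* Let $J_r^j$ be the interval of copy $j$ after $r$ halvings, and let $\xi_{r,j}$ be its next sign. The centered sum is the sum of the martingale increments $\sum_j\xi_{r,j}\partial_{J_r^j}g_j$, $0\le r<\nu$, and a last increment due to (S2).

Put $f_j:=g_j-\tilde g_j$. By Lemma 1, increment $r$ has second moment at most

$$(\lambda+2)\Big(|\zeta_r|^2+\sum_j\mathbb E[(\partial_{J_r^j}f_j)^2]\Big).$$

The last increment has second moment $\sum_j\mathbb E[\operatorname{Var}(f_j(U^j)\mid J_\nu^j)]$. For each $j$, the terms involving $f_j$ add up to $\operatorname{Var}(f_j(U^j))$. □

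**Remark 1** Take $\tilde g_j=0$ and sum over the martingale increments of all updates. For any square integrable function of a finite trajectory, the variance is then at most $\lambda+2$ times the MC variance. This requires none of A1–A3.

### 3.2 Expansion of the Expected Future Cost

For a function of the extended state, let $R_{b,l}$ be the operator that replaces every component in block $b$ by its representative in $\mathcal P_{hl}$. Put

$$\Delta_{b,0}:=R_{b,0},\qquad \Delta_{b,l}:=R_{b,l}-R_{b,l-1}\quad(l\ge1),\qquad \Delta_\mu:=\prod_b\Delta_{b,\mu_b}.$$

The function $\Delta_\mu g$ is constant on the strata of $\mu$. It vanishes if $g$ does not depend on some block in the support of $\mu$.

To an update $(s,i)$ we associate an operator $T$. The number $Tg(z)$ is the expectation of $g(X_{s+L})$ when we start from the extended state $z$ just after this update, complete step $s$, and make $L$ more steps. If $i$ is the last site, $Tg$ depends only on $y$, and we regard it as a function of the ordinary state.

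The next lemma shows that the effects of forgetting in several blocks multiply.

**Lemma 3** *Let $g$ be bounded, measurable, and dependent only on the blocks in $A$. Then $Tg=\sum_\mu\Delta_\mu Tg$, where $\mu$ ranges over the patterns supported in $A^{+2}$, and*

$$\|\Delta_\mu Tg\|_\infty\le\delta^{|\mu|}\|g\|_\infty.$$

*Proof* Information travels at most one site per step, so $Tg$ depends only on $A^{+2}$.

1. *One block.* Suppose that $z,z'$ differ only in block $b$, where their components share cells of $\mathcal P_{h(l-1)}$, with $l\ge1$. We claim that the two joint laws of the final state and the random numbers outside $b^{+2}$ are within $\varepsilon^{l/2}$ in total variation.

Choose a cube $B\subset b^{+1}$ of side $3L$ that contains all sites within distance 1 of $b$. If $l=1$, complete step $s$ with common random numbers. The resulting states agree outside $B$, and A3 gives the bound $\varepsilon$.

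If $l\ge2$, couple maximally the updates in $B$ during steps $s$ and $s+1$, and use common random numbers otherwise. If all these couplings succeed, then $X_s\equiv_{h(l-1)}X'_s$ and $X_{s+1}=X'_{s+1}$. By A2 and (5), the probability of failure is at most

$$2(3L)^D2^{-h(l-1)}\le\varepsilon^{l-1}\le\varepsilon^{l/2}. \tag{6}$$

2. *Separated blocks.* Let $S$ be a set of blocks at mutual distance at least 9. For each $b\in S$, take two alternatives as in part 1, with $l=\mu_b$, indexed by $\sigma_b\in\{0,1\}$. Fix the extended state elsewhere. Let $\omega$ be the family of random numbers at the sites outside $S^{+2}$.

The final state on $b^{+3}$ is a function of $\sigma_b$ and the random numbers in $b^{+4}$. The sets $b^{+4}$, $b\in S$, are disjoint. Let $Q_b^{\sigma_b}$ be the joint law of this part of the final state and the restriction of $\omega$ to $b^{+4}$. The joint law of $\omega$ and the final state on $S^{+3}$ is then the product of the $Q_b^{\sigma_b}$ and of a law that does not depend on $\sigma$.

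Outside $S^{+3}$, the final state is a function of $\omega$ that does not depend on $\sigma$. Hence the alternating sum of $Tg$ over $\sigma$ is the integral of a function bounded by $\|g\|_\infty$ against the product of the signed measures $Q_b^1-Q_b^0$ and a probability measure. By part 1, its absolute value is at most

$$\|g\|_\infty\prod_{b\in S}2\varepsilon^{\mu_b/2}.$$

3. *General patterns.* A greedy coloring divides the blocks into $K$ classes, each with mutual distances at least 9. The support of $\mu$ therefore contains such a set $S$ with $\sum_{b\in S}\mu_b\ge|\mu|/K$. Expanding the differences outside $S$ and applying part 2 gives

$$\|\Delta_\mu Tg\|_\infty\le2^{|\mu|}\varepsilon^{|\mu|/(2K)}\|g\|_\infty=\delta^{|\mu|}\|g\|_\infty.$$

The series thus converges absolutely. Its partial sum over levels at most $l$ is $\prod_bR_{b,l}Tg$, which tends to $Tg$ by part 1. □

Now fix an update $(s,i)$, with $i$ in block $a$, and a local cost $c$ at block $b$ and step $n\ge s$. Put $\tau:=\lfloor(n-s)/L\rfloor$ and $A_0:=b^{+2}$. Let $W(z)$ be the expectation of $c(X_n)$ when the extended state just after the update is $z$.

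For $\tau\ge1$ we have $W=T_\tau\cdots T_1g_0$. Here $g_0$ is the expected cost given the state at step $s+\tau L$, and depends only on $A_0$. The operator $T_\tau$ belongs to $(s,i)$. For $t<\tau$, $T_t$ belongs to the last update of step $s+(\tau-t)L$.

A *history* is a sequence $H=(\mu^1,\dots,\mu^\tau)$ of nonzero patterns whose supports satisfy $A_t\subset A_{t-1}^{+2}$. We put

$$|H|:=\sum_t|\mu^t|,\qquad W_H:=\Delta_{\mu^\tau}T_\tau\cdots\Delta_{\mu^1}T_1g_0.$$

For $\tau=0$, a history is a single nonzero pattern $\mu$ supported in $A_0$, with $|H|:=|\mu|$ and $W_H:=\Delta_\mu W$. In both cases $|H|\ge\tau$, and $W_H$ is constant on the strata of the last pattern of $H$.

Let $\bar x$ be $x$ with its components replaced by their representatives in $\mathcal P_\nu$. Let $\bar u$ be the midpoint of the dyadic interval of length $2^{-\nu}$ containing $u$. Define

$$G(z,u):=W\big(z[\varphi_{s,i}(x,u)]\big),\qquad \widetilde G(z,u):=\sum_{|H|\le k}W_H\big(z[\varphi_{s,i}(\bar x,\bar u)]\big). \tag{7}$$

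Both functions are linear in $c$.

**Lemma 4** *Suppose $\|c\|\le1$.*

1. *There are at most $C\Gamma^w$ histories with $|H|=w$, and $\sum_H\|W_H\|_\infty\le C2^{-\tau}$.*
2. *For every $z$ and uniform $U$, $\operatorname{Var}\big(G(z,U)-\widetilde G(z,U)\big)\le C4^{-\tau}\gamma^{2k}$.*
3. *If $\operatorname{dist}(a,b)>2\tau+2$, then $G$ and $\widetilde G$ do not depend on $u$.*

*Proof* 1. Let $\tau\ge1$, $w_t:=|\mu^t|$ and $w_0:=5^D$. Given $\mu^{t-1}$ and $w_t$, the pattern $\mu^t$ distributes $w_t$ units among at most $5^Dw_{t-1}$ blocks. This can be done in at most $2^{5^Dw_{t-1}+w_t}$ ways. There are fewer than $2^w$ choices of $(w_1,\dots,w_\tau)$, which gives the count. For $\tau=0$ the count is immediate.

For $\tau\ge1$, apply Lemma 3 to each $T_t$. Terms with a zero pattern are constant, so

$$W=\text{constant}+\sum_HW_H,\qquad \|W_H\|_\infty\le C\delta^{|H|}. \tag{8}$$

For $\tau=0$, the function $W$ depends only on $A_0$. If $z,z'$ are as in part 1 of the preceding proof, then $|W(z)-W(z')|\le4\varepsilon^{l-1}$. This is trivial for $l=1$, and follows from (6) and $\|c\|\le1$ for $l\ge2$. A pattern on $A_0$ has a level $l\ge|\mu|/5^D$. Using that block gives $\|\Delta_\mu W\|_\infty\le C\varepsilon^{|\mu|/5^D}\le C\delta^{|\mu|}$, and the series converges to $W$ as before. So (8) holds in this case too.

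Since $\Gamma\delta=\gamma/2$ and $|H|\ge\tau$, we obtain

$$\sum_H\|W_H\|_\infty\le C2^{-\tau},\qquad \sum_{|H|>k}\|W_H\|_\infty\le C2^{-\tau}\gamma^k. \tag{9}$$

2. By (8) and (9), it remains to control the replacement of $(x,u)$ by $(\bar x,\bar u)$ in (7). This has no effect unless $\varphi_{s,i}(x,u)$ and $\varphi_{s,i}(\bar x,\bar u)$ lie in different cells of $\mathcal P_{hk}$.

By A1, the cell is determined by the position of $u$ among fewer than $|\mathcal P_{hk}|$ cumulative probabilities. By A2, these move by at most $2^{-\nu}$ when $x$ becomes $\bar x$. The exceptional values of $u$ therefore have measure at most $4|\mathcal P_{hk}|2^{-\nu}\le4\gamma^{2k}$. On this set, the change is at most $C2^{-\tau}$ by (9).

3. The functions $W$ and $W_H$ depend only on $b^{+(2\tau+2)}$. □

**Proposition 1** *Suppose that, for every update and every local cost with $\|c\|\le1$, there are vectors $\zeta_0,\dots,\zeta_{\nu-1}$ such that*

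$$\partial_J\widetilde G(z,\cdot)=\langle\zeta_r,v(z,J)\rangle,\qquad |\zeta_r|^2\le2^{-\tau}\,\Xi, \tag{10}$$

*for all $z$ and all $J$ of length $2^{-r}$. Then*

$$\operatorname{Var}(\widehat F)\le C\log N\Big(\frac{\nu\,\Xi}{N^2}+\frac{\gamma^{2k}}N\Big)\|F\|^2. \tag{11}$$

*Proof* For update $(s,i)$ and cost $c_{n,b}$, put

$$S_{s,i}^{n,b}:=\sum_j\Big(G(Z^j,U^j)-\int_IG(Z^j,u)\,du\Big).$$

These variables are centered given the earlier updates, and their total telescopes to $N(\widehat F-\mathbb E[F])$. Hence

$$N^2\operatorname{Var}(\widehat F)=\sum_{s,i}\mathbb E\Big[\Big(\sum_{n\ge s,\,b}S_{s,i}^{n,b}\Big)^2\Big].$$

Let $\pi_{s,i}^{n,b}:=2^{-\tau/2}$ if $n\ge s$ and $\operatorname{dist}(a,b)\le2\tau+2$, and zero otherwise. Lemmas 2 and 4 give

$$\mathbb E[(S_{s,i}^{n,b})^2]\le C\log N\,(\nu\,\Xi+N\gamma^{2k})\,(\pi_{s,i}^{n,b})^2\|c_{n,b}\|^2.$$

Every row sum and every column sum of $\pi$ is at most $L(2L)^D\sum_\tau2^{-\tau/2}(4\tau+5)^D\le C$. By the Cauchy–Schwarz inequality,

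$$\sum_{s,i}\Big(\sum_{n,b}\pi_{s,i}^{n,b}\|c_{n,b}\|\Big)^2\le C\|F\|^2.$$

Minkowski's inequality now yields (11). □

### 3.3 Known Transition Probabilities

For finite $E$ we can use the numbers $\partial_J\widetilde G$ themselves as features. We need $k$ of order $\log N$. Direct summation over a history would then cost a power of $N$ whose exponent grows with $L$. The lattice geometry avoids this.

**Lemma 5** *If $E$ is finite and $|H|\le k$, then $W_H(z)$ can be computed from the transition probabilities in at most $2^k\exp(Ck^{(D+1)/(D+2)})$ operations.*

*Proof* The work is bounded if $\tau=0$, so let $\tau\ge1$. We may assume that all levels are 0 or 1, since otherwise $W_H=0$.

Expanding the differences writes $W_H(z)$ as a signed sum of at most $2^k$ expected costs. Each belongs to a process that runs through periods $t=\tau,\dots,1,0$. Period $t\ge1$ begins by setting all components outside some subset of $A_t$ to $e_0$, and then follows $T_t$. Period 0 consists of the remaining steps up to $n$.

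At the end of period $t\ge1$, only the components in $A_{t-1}$ matter. It is therefore enough to simulate $A_{t-1}^{+1}$ during that period, using $e_0$ for any neighboring value that is neither simulated nor given by $z$. In period 0 it is enough to simulate $A_0$.

Call each simulated pair (period, block) a *node*. There are at most $Ck$ nodes. Give each node a variable recording all values in its block during its period. This variable has at most $C$ possible values. The expected cost is a sum, over these variables, of a product of at most $Ck$ factors, which express the transition probabilities, the starting values of the periods, and $c$. Each factor involves nodes in at most three consecutive layers in each of the $D+1$ directions.

Let $p:=\lceil k^{1/(D+2)}\rceil+2$. Consider a direction with at least $2p$ layers, numbered consecutively. For each residue modulo $p$, mark the layers with that residue and the layers that follow them, cyclically in the spatial directions. A node is marked for at most two residues, so some residue marks at most $Ck/p$ nodes. Choose such a residue in every direction with at least $2p$ layers.

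The unmarked nodes fall into groups contained in boxes of side at most $2p$, and no factor involves two groups. For each assignment of the marked variables, we sum over the groups separately. The work is at most $\exp(C(k/p+p^{D+1}))$. □

**Theorem 1** *Let $E$ be finite and assume A1–A3. There are features, computed from the transition probabilities, such that each update of the $N$ copies takes at most $CN^{1+\theta}$ operations and, for every $F$ of the form (2),*

$$\operatorname{Var}(\widehat F)\le C\,\frac{\log^2N}{N^2}\,\|F\|^2.$$

*The features do not depend on $F$, and $C$ depends only on $D,L,q,\theta$.*

*Proof* Take

$$k:=\Big\lceil\frac{\log N}{2\log(1/\gamma)}\Big\rceil. \tag{12}$$

Then $\gamma^{2k}\le1/N$, $\Gamma^k\le CN^{\theta/8}$ and $\nu\le C\log N$.

For update $(s,i)$, index the coordinates of $v$ by the triples $(n,b,c)$ such that $0\le\tau\le k$, $\operatorname{dist}(a,b)\le2\tau+2$, and $c$ is the indicator of a configuration on $b^{+1}$. The corresponding coordinate is

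$$C_0^{-1}\,2^{\tau/2}\,\partial_J\widetilde G(z,\cdot).$$

There are at most $C(\tau+1)^D$ triples for each $\tau$, and $|\widetilde G|\le C2^{-\tau}$. A constant $C_0$ therefore ensures $|v|\le1$.

A local cost with $\|c\|\le1$ is a combination of at most $q^{(6L)^D}$ indicators, with coefficients in $[-1,1]$. For the pairs $(n,b)$ that were left out, $\partial_J\widetilde G=0$. Thus (10) holds with $\Xi\le C$, and (11) gives the variance bound.

For each copy, we evaluate at most $C\Gamma^k$ histories for each of at most $Ck^{D+1}$ triples and each of the $q$ values of $y_i$. The features follow from these numbers and the transition probabilities. By Lemma 5, the total work is at most

$$N(2\Gamma)^k\exp(Ck^{(D+1)/(D+2)})\le CN^{1+\theta}.\qquad\square$$

The exponent 2 is optimal for unbiased averages of $N$ copies. If $F$ is an indicator with mean $p\in(0,1)$, then $N\widehat F$ is an integer. Hence $\operatorname{Var}(\widehat F)\ge\operatorname{dist}(Np,\mathbb Z)^2/N^2$, and the numerator does not tend to zero.

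### 3.4 Black-Box Transitions

**Theorem 2** *Assume A1–A3 and use the features of Sect. 2.2. Let $V:=L^D$ if $E$ is finite, and $V:=L^D\log(2L)$ otherwise.*

1. *There is $c_0=c_0(D,q,\theta)>0$ such that, with $\alpha:=c_0/V$ and a suitable $k$, each update takes at most $CN^{1+\theta\alpha}$ operations and, for every $F$ of the form (2),*
$$\operatorname{Var}(\widehat F)\le CN^{-1-\alpha}\|F\|^2.$$
2. *If $D=1$ and $E$ is finite, then with $k$ given by (12), each update takes at most $CN^{1+\theta}$ operations and $\operatorname{Var}(\widehat F)\le CN^{-2+\theta}\|F\|^2$.*

*Proof* Put $k':=k+5^D$. A connected set of at most $k'$ blocks containing $a$ is the range of a walk of $2k'$ steps from $a$, with at most $5^D$ choices per step. Such a set supports at most $2^{k+k'}$ patterns with $|\mu|\le k$. Hence

$$|\mathcal L|\le C(4\cdot25^D)^k\le C\Gamma^k.$$

Store the running sum in (3) in a search tree indexed by labels. For $k\le C\log N$, an update then takes at most $CN\Gamma^k(\log N)^C$ operations.

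We next check (10). For a history $H$ with last pattern $\mu$, consider $\partial_J$ of its term in (7). It vanishes unless $\mu_a\ge1$. In that case $\mu\in\mathcal L$, because $A_0$ and the supports of $H$ together form a connected set of at most $k'$ blocks. The value is a function of the $\mu$-label and is bounded by $\|W_H\|_\infty$.

For fixed $z$, the term has fewer than $|\mathcal P_{hk}|$ jumps in $u$. So for each length of $J$, the number of labels with a nonzero value is at most

$$\Sigma:=\Sigma'\,|\mathcal P_\nu|^{3^D}|\mathcal P_{hk}|,$$

where $\Sigma'$ is the largest number of strata of the last pattern of a history with $|H|\le k$. Let $\zeta_r$ be $|\mathcal L|^{1/2}$ times the sum over $H$ of these vectors of values. Lemma 4 and the triangle inequality give (10) with $\Xi\le C\Gamma^k\Sigma$.

1. In general $\Sigma'\le q^{2(2L)^Dhk}$, and for finite $E$ we have $\Sigma'\le q^{2(2L)^Dk}$. By (5), there is $C_1=C_1(D,q,\theta)$ such that $\Gamma^k\Sigma\le e^{C_1kV}$. Put

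$$\alpha:=\frac{\log(1/\gamma)}{2C_1V},\qquad k:=\Big\lceil\frac{\log N}{2C_1V}\Big\rceil,$$

with $C_1$ large enough that $\alpha\le1/4$. Then $\Xi\le CN^{1/2}$, $\gamma^{2k}\le N^{-2\alpha}$ and $\Gamma^k\le CN^{\theta\alpha/4}$. Both claims follow from (11) and the operation count.

2. Let $D=1$ and $\tau\ge1$. For $0\le t\le\tau$ we have $A_\tau\subset A_{\tau-t}^{+2t}$, so $|A_\tau|\le(4t+1)|A_{\tau-t}|$. In particular $|A_\tau|\le5(4\tau+1)$. Consequently,

$$k\ge|H|\ge|A_\tau|\sum_{t=0}^{\tau-1}\frac1{4t+1}\ge\frac{|A_\tau|}4\log\frac{|A_\tau|}5.$$

Thus the last support has size $o(k)$, which is also true for $\tau=0$. Since $E$ is finite, $\Sigma=e^{o(k)}$. With (12) we get $\Xi\le CN^{\theta/4}$, and (11) concludes the proof. □

**Remark 2** For real components, the box indicators used in [8] have infinite norm. Suppose in addition that each $p_{n,i}(x,\cdot)$ gives mass at most $2^{-l}$ to every cell of $\mathcal P_l$. Let $c$ be the indicator of a box in the components of $b^{+1}$. Rounding its arguments in $\mathcal P_l$ gives a cost of norm at most $2^l$, whose mean square distance from $c$ is at most $C2^{-l}$. Apply Theorem 2 to this cost and Remark 1 to the difference, with $2^l$ of order $N^{\alpha/3}$. The variance for $c(X_n)$ is then at most $CN^{-1-\alpha/3}\log N$.

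### 3.5 A Lower Bound

We call a scheme *oblivious* if it produces arrays $(X_n^1,\dots,X_n^N)$, all started at $X_0$, with the following properties.

**O1.** Given the arrays up to step $n-1$, the expected empirical measure at step $n$ is the image of the preceding one under the transition kernel.

**O2.** The law of the array at step 1 does not depend on $\varphi_2,\varphi_3,\dots$.

There is no restriction on computing time, and states may be duplicated or discarded, as in SSS. The class contains the scheme of Theorem 2. It also contains Array-RQMC with any sort of the states, provided its first point set is not tailored to later transitions.

**Theorem 3** *Let $D\ge2$ and $L\ge3$. Put $\rho:=\varepsilon/16^D$ and $c_1:=6^{D+1}\log_2(1/\rho)$. For every oblivious scheme and every $N$, there are a time-inhomogeneous chain with $E=\{0,1\}$ satisfying A1–A3, and a cost with $\|F\|=1$, such that*

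$$\operatorname{Var}(\widehat F)\ge\rho^6\,(2N)^{-1-c_1/L^D}.$$

*Proof* Put $\kappa:=L-2$. Let $g\ge0$ be the least integer such that the cube $Q:=\{0,\dots,\kappa2^g-1\}^D$ has at least $\log_2(2N)$ sites. Then

$$2^{Dg}\le1+6^DL^{-D}\log_2(2N). \tag{13}$$

Take $M\ge\max(3L,\kappa2^g)$, $n:=L2^g$ and $F:=(-1)^{X_{n,0}}$. Let step 1 draw independent fair bits.

1. *A badly integrated parity.* For $S\subset Q$, let $m_S$ be the mean over the copies of $(-1)^{\sum_{i\in S}X_{1,i}^j}$. By Parseval's identity, $\sum_Sm_S^2\ge2^{|Q|}/N$. Since $m_\emptyset=1$ and $2^{|Q|}\ge2N$, some nonempty $S$ satisfies $\mathbb E[m_S^2]\ge1/(2N)$. By O1, $\mathbb E[m_S]=0$. By O2, we may choose the later transitions after fixing this $S$.

2. *A chain that computes it.* Given a partition of $Q$ into cubes, a *move* shifts each bit one unit toward the lowest corner of its cube, in every coordinate where it has not yet arrived. Bits that meet are added modulo 2, and sites that receive no bit become 0. A *noise step* flips the bits at certain sites, the *carriers*, independently with probability $(1-\rho)/2$, and sets all other components to 0. These steps have the form (1), and we generate them by inversion.

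Step 2 sets the bits outside $S$ to 0. Steps $3,\dots,L-1$ are moves in cubes of side $\kappa$. Step $L$ is a noise step whose carriers are the corners of these cubes. Then, for $e=0,\dots,g-1$, we make $2^e$ rounds with cubes of side $\kappa2^{e+1}$. A round consists of $\kappa$ moves, one idle step and one noise step. The carriers follow the moves, so they lie in $\kappa\mathbb Z^D$ at every noise step. After step $n$, all components are set to 0.

At step $n$, the origin holds the parity of the bits in $S$, plus $f$ independent flips, where

$$f\le2^{Dg}+\sum_{e=0}^{g-1}2^e\,2^{D(g-e)}\le3\cdot2^{Dg}.$$

The last inequality uses $D\ge2$. By O1, the expectation of $\widehat F$ given the first array is $\rho^fm_S$. Hence $\operatorname{Var}(\widehat F)\ge\rho^{2f}/(2N)$, and (13) gives the stated bound.

3. *Verification of A3.* Use common random numbers. Any $L$ consecutive steps contain a noise step or a step that sets everything to 0. Until then, a perturbation from a cube of side $3L$ stays in a cube of side $5L$. This cube contains at most $(5L/\kappa+1)^D\le16^D$ carriers. A disagreement at a carrier survives the noise step with probability $\rho$, and all other disagreements are erased. The chains therefore coincide with probability at least $1-\varepsilon$. □

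For binary chains and $D\ge2$, Theorems 2 and 3 place the best worst-case exponent of oblivious schemes between $1+c_0L^{-D}$ and $1+c_1L^{-D}$.

## 4 Examples

### 4.1 Reaction and Diffusion

Let $f$ map $[-A,A]^\Lambda$ into itself, with $f_i$ depending only on the sites within distance 1 of $i$. Suppose that $f$ is Lipschitz for the $\ell^1$ norm, with constant $\rho<1$. An explicit finite difference step for a diffusion equation with a smooth reaction term $r$ has these properties, if $r(0)=0$, $r'<0$ and the time step is small enough. Let $[x]$ be $x$ with its components truncated to $[-A,A]$, and consider

$$X_{n,i}=f_i([X_{n-1}])+\sigma\Phi^{-1}(U_{n,i}),$$

where $\Phi$ is the standard normal distribution function and $\sigma>0$ is arbitrary.

Assumption A1 is clear. Two normal laws with variance $\sigma^2$ whose means differ by $t$ are within $|t|/\sigma$ in total variation. Divide $[-A,A]$ into $q^l$ equal cells and extend the two extreme cells to infinity. Then A2 holds for $q$ large enough.

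For A3, use common random numbers for $L-1$ steps. At the last step, couple maximally the sites where the means differ. The failure probability is at most $2A(5L)^D\rho^{L-1}/\sigma$, which tends to zero. Theorem 2 therefore applies for every $\theta$, with $\alpha>0$ independent of the number of sites.

### 4.2 The Ising Model

Let $D\ge2$, let $M$ be even, and let $E=\{-1,1\}$. We consider the nearest-neighbor Ising ferromagnet with zero field and inverse temperature $\beta$. Let $\beta_c$ be its critical value on $\mathbb Z^D$. The checkerboard Gibbs sampler updates the even and the odd sites alternately. An updated spin becomes $+1$ if and only if $u>1/(1+e^{2\beta t})$, where $t$ is the sum of its $2D$ neighbors. This rule is nondecreasing in $u$ and in the state.

We use two published results.

- For $\beta<\beta_c$, the continuous-time heat-bath dynamics on $\mathbb Z^D$, with rate-one clocks and all initial spins $+1$, has expected spin at most $C'e^{-c't}$ at time $t$, where $C',c'>0$ depend on $\beta$ and $D$. This follows from [1, 17]; see also [15].
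- For a monotone spin system started from its top state, deleting updates from a fixed sequence of heat-bath updates makes the final law stochastically larger [19, Theorem 1.1].

**Corollary 1** *For every $D\ge2$, $0\le\beta<\beta_c$ and $\theta\in(0,1)$, there is $L$ such that the checkerboard sampler satisfies A1–A3 for all even $M\ge3L$. Hence $N$ exact trajectories can be generated with $O(N^{1+\theta})$ operations per site and step, so that*

$$\operatorname{Var}(\widehat F)=O(N^{-2}\log^2N)\,\|F\|^2$$

*for every $F$ of the form (2). The constants depend only on $D,\beta,\theta$.*

*Proof* Only A3 needs checking. Let $m_L$ be the largest expected spin after $L$ steps from the all-plus state, over both parities of the site and of the starting step. With common random numbers, any two chains lie between the chains started from the all-minus and all-plus states. By spin-flip symmetry, they disagree at a given site after $L$ steps with probability at most $m_L$. The failure probability in A3 is thus at most $(5L)^Dm_L$.

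To bound $m_L$, put $l:=\lfloor L/2\rfloor$ and run the continuous-time dynamics up to time $t:=l/((2D+1)e^2)$. Call a *path* a sequence of updates at increasing times whose consecutive sites are equal or nearest neighbors. The expected number of paths of $l$ updates ending at a given site $i$ is at most $((2D+1)t)^l/l!\le e^{-l}$.

Suppose there is no such path. The spin at $i$ depends only on updates that belong to paths ending at $i$, and these lie within distance $l$ of $i$. Give each of them as height the length $r<l$ of the longest path ending with that update. Move it to whichever of the checkerboard steps $2r-1$ and $2r$ updates its site. This preserves the order of updates at equal or neighboring sites, so it preserves the law of the final spin at $i$.

We have obtained a subsequence of $L$ checkerboard steps, which fits in the torus because $M\ge3L$. By the censoring inequality, the expected spin at $i$, given the clocks, is at least its value under the full checkerboard sequence. Therefore

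$$m_L\le C'e^{-c't}+2e^{-l}.$$

So $(5L)^Dm_L\to0$, and Theorem 1 applies for $L$ large enough. □

For example, the magnetization per site averaged over $n$ steps has $\|F\|^2\le(2L)^D/(dn)$. Its estimator has variance $O(\log^2N/(dnN^2))$.

## 5 Conclusion

For lattice chains that forget local perturbations, the number of components does not limit the variance rate for local costs. With finitely many values and known transition probabilities, the optimal exponent 2 is reached at nearly linear cost. Without that knowledge a polynomial gain remains, also for real components with Hölder laws. For binary chains and $D\ge2$, its worst-case size is of order $L^{-D}$ in the exponent.

These are results about rates. The constants are very large, and we report no numerical experiments. Assumption A3 excludes chains that do not forget, such as the Gaussian random walk treated in [8]. The lower bound uses a chain that depends on $N$ and on the scheme, so it does not determine the best black-box exponent for a particular model. That exponent for the Ising model near $\beta_c$, and the extension to interaction graphs of exponential growth, are left open.
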